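\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\conv}{conv}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Convergence of the Greedy Frank-Wolfe Algorithm via a Truncated Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akta\c{s} and Kroer proved that the Frank-Wolfe algorithm with unit steps converges to a critical point when it maximizes a smooth, strongly convex function over a compact set and the Kurdyka-\L{}ojasiewicz (KL) property holds. We give a short, self-contained proof. We take a concave function of the objective gap and subtract the distance to one limit point, truncated at the radius of its KL neighborhood. The difference never increases and tends to zero along a subsequence. It is therefore nonnegative, which gives convergence. No uniformized KL property, capture induction, two-step recursion or Cauchy criterion is needed. The same estimate yields all the convergence rates, with explicit constants.
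\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:model}
\max\{g(x): x\in\setX\}
\end{equation}
under the hypotheses of Akta\c{s} and Kroer \cite{AK}.

\begin{assumption}\label{as:main}
The data of \eqref{eq:model} satisfy the following.
\begin{enumerate}
\item The function $g:\RR^n\to\RR$ is differentiable, and there are $\alpha,L>0$ such that for all $x,y$,
\begin{align}
g(y)&\ge g(x)+\nabla g(x)^T(y-x)+\alpha\|y-x\|^2, \label{eq:convex}\\
\|\nabla g(y)-\nabla g(x)\|&\le L\|y-x\|. \label{eq:smooth}
\end{align}
\item The set $\setX\subseteq\RR^n$ is nonempty and compact, and may be nonconvex.
\end{enumerate}
\end{assumption}

The greedy Frank-Wolfe (GFW) algorithm moves at each step to a maximizer of the linearized objective. Mangasarian \cite{Man} showed that it terminates over polyhedra. For general compact sets, Journ\'ee et al.\ \cite{JNRS} bounded the time until a short step occurs, and Luss and Teboulle \cite{LuT} showed that limit points are stationary. The main theorem of \cite{AK}, Theorem 3.2 there, states that the whole sequence converges under the Kurdyka-\L{}ojasiewicz (KL) property. Theorem 3.3 there adds rates.

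Both theorems are obtained in \cite{AK} by checking the hypotheses of general results on descent sequences \cite{BST,BSTV}, so most of the work lies in those results. Their basic idea is to bound the length of a step by the decrease of a concave function of the objective gap. It goes back to \L{}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}, and was adapted to algorithms in \cite{AMA,AB}. The KL inequality is local, so the existing proofs must also show that it applies to all late iterates. They either uniformize it over the set of limit points \cite{BST,BSTV}, or show by induction that one neighborhood captures the sequence \cite{ABS,FGP,BMMN}. The most concise treatment we know, by Lewis and Tian \cite{LT}, takes the first route.

Our contribution is a proof in which this task does not arise. We fix one limit point $\bar x$, with KL radius $\delta$, and check that
\[
V_k=\Phi\bigl(g(\bar x)-g(x_k)\bigr)-\min\{\delta,\|x_k-\bar x\|\}
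\]
is nonincreasing \emph{wherever the iterates lie}, for an explicit concave function $\Phi$ with $\Phi(0)=0$. A subsequence of $V_k$ tends to zero, so $V_k\ge0$, and hence $x_k\to\bar x$. We have not seen this use of a truncated distance elsewhere. The estimate behind it distinguishes whether or not a step halves the objective gap. That device is due to Merlet and Pierre \cite{MP}, who used it for the backward Euler scheme under a \L{}ojasiewicz inequality of power type. A similar distinction appears in the rate proofs of \cite{AB,FGP}. We state it for a general desingularizing function, in a form that gives both convergence and the rates.

Section \ref{sec:review} proves the elementary facts about GFW and describes the existing proofs. Section \ref{sec:main} contains the new proof, and Section \ref{sec:app} records what it gives for the applications in \cite{AK}. Norms are Euclidean, and a limit point is the limit of a subsequence.

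\section{Review of Existing Results}\label{sec:review}

\subsection{Greedy Frank-Wolfe}

Starting from $x_0\in\setX$, the GFW algorithm picks
\begin{equation}\label{eq:gfw}
x_{k+1}\in\argmax\{\nabla g(x_k)^Tz: z\in\setX\},\qquad k=0,1,2,\dots,
\end{equation}
with ties broken arbitrarily. Let $F=-g$ on $\setX$ and $F=+\infty$ elsewhere. We write $\partial F$ for the limiting subdifferential \cite[Definition 8.3]{RW}, and $\crit F=\{x:0\in\partial F(x)\}$.

By definition, $\partial F(x)$ contains every $w$ such that $F(z)\ge F(x)+w^T(z-x)+o(\|z-x\|)$. This is all we use about $\partial F$. It gives Fermat's rule in the form
\begin{equation}\label{eq:fermat}
x\in\argmax\{v^Tz:z\in\setX\}\quad\Longrightarrow\quad v-\nabla g(x)\in\partial F(x),
\end{equation}
because for $z\in\setX$ we have $v^T(z-x)\le 0$ and $F(z)=F(x)-\nabla g(x)^T(z-x)+o(\|z-x\|)$.

From now on, Assumption \ref{as:main} holds, $\{x_k\}_{k\in\NN}$ satisfies \eqref{eq:gfw}, and $\bar x\in\setX$ is a fixed limit point, which exists by compactness. The objective gap is
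\[
r_k=g(\bar x)-g(x_k)=F(x_k)-F(\bar x).
\]
The following facts are standard \cite{JNRS,LuT,AK}. We include their proof.

\begin{lemma}\label{lem:basic}
The sequence $r_k$ is nonincreasing and tends to $0$, and $\bar x\in\crit F$. With $e_k=\sqrt{(r_k-r_{k+1})/\alpha}$, we have
\begin{equation}\label{eq:basic}
\|x_{k+1}-x_k\|\le e_k,\qquad \dist(0,\partial F(x_{k+1}))\le Le_k .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:convex} and \eqref{eq:gfw}, every $z\in\setX$ satisfies
\begin{equation}\label{eq:ascent}
r_k-r_{k+1}\ge\nabla g(x_k)^T(z-x_k)+\alpha\|x_{k+1}-x_k\|^2 .
\end{equation}
Taking $z=x_k$ shows that $r_k$ is nonincreasing and gives the first bound in \eqref{eq:basic}. The second follows from \eqref{eq:smooth}, since $\nabla g(x_k)-\nabla g(x_{k+1})\in\partial F(x_{k+1})$ by \eqref{eq:fermat}. Along a subsequence with $x_k\to\bar x$ we have $r_k\to0$, so by monotonicity the whole sequence $r_k$ tends to $0$. Passing to the limit in \eqref{eq:ascent} along that subsequence gives
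\begin{equation}\label{eq:stationary}
\nabla g(\bar x)^T(z-\bar x)\le0\qquad\forall z\in\setX.
\end{equation}
Thus $0\in\partial F(\bar x)$ by \eqref{eq:fermat}.
\end{proof}

\subsection{The KL Property and Descent Sequences}\label{sec:known}

\begin{definition}[KL property]\label{def:kl}
The function $F$ has the KL property at $\bar x\in\dom\partial F$ if there are $\delta>0$, $\eta\in(0,\infty]$ and a continuous concave $\varphi:[0,\eta)\to\RR_+$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\begin{equation}\label{eq:kl}
\varphi'\bigl(F(x)-F(\bar x)\bigr)\dist(0,\partial F(x))\ge1
\end{equation}
whenever $\|x-\bar x\|<\delta$ and $0<F(x)-F(\bar x)<\eta$. We call $\varphi$ a desingularizing function. We call $F$ a KL function if it has this property at every point of $\dom\partial F$.
\end{definition}

Since $0\in\partial F(\bar x)$, a KL function has the KL property at our limit point.

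For comparison only, we list what the proof in \cite[Theorems 5.4 and 6.5]{LT} does once Lemma \ref{lem:basic} is known.
\begin{enumerate}
\item It shows that the set of limit points is compact, that the iterates approach it, and that $F$ is constant on it.
\item It covers this set by finitely many KL neighborhoods and merges their desingularizing functions.
\item It combines the KL inequality with the arithmetic-geometric mean inequality to relate the lengths of two consecutive steps.
\item It sums this relation and applies the Cauchy criterion.
\end{enumerate}
The proof in \cite{BSTV}, on which \cite{AK} rests, has the same four steps. In \cite{ABS,FGP} the capture induction replaces the first two. The rates then need a separate argument, because the recursion $r_k-r_{k+1}\ge a\,r_{k+1}^{2\theta}$ obtained for a KL exponent $\theta$ is implicit. See \cite[Section 3]{LT} and \cite[Theorem 4]{FGP}.

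Below, Steps 1, 2 and 4 give way to the monotonicity of $V_k$. Lemma \ref{lem:key} replaces Step 3 and also makes the recursion for the rates explicit.

\section{Global Convergence of GFW via a Truncated Distance}\label{sec:main}

Suppose that $F$ has the KL property at $\bar x$, with data $\delta,\eta,\varphi$. On $[0,\eta)$ define
\[
\Phi(s)=\frac{2L}{\alpha}\,\varphi(s/2)+\sqrt{\frac{8s}{\alpha}},
\qquad\text{so that}\qquad
\alpha\Phi'(s)=L\varphi'(s/2)+\sqrt{\frac{2\alpha}{s}}\quad(s>0).
\]
The function $\Phi$ is continuous, increasing and concave, and $\Phi(0)=0$. Each term of $\alpha\Phi'$ handles one case of the next lemma.

\begin{lemma}\label{lem:key}
If $0<r_k<\eta$ and $\|x_{k+1}-\bar x\|<\delta$, then $\alpha\Phi'(r_k)\,e_k\ge1$.
\end{lemma}

\begin{proof}
If $r_{k+1}<r_k/2$, then $\alpha e_k^2>r_k/2$, that is, $\sqrt{2\alpha/r_k}\,e_k>1$. Otherwise \eqref{eq:kl} applies at $x_{k+1}$. Since $\varphi'$ is nonincreasing, \eqref{eq:basic} then gives $L\varphi'(r_k/2)\,e_k\ge L\varphi'(r_{k+1})\,e_k\ge1$.
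\end{proof}

We can now prove the main theorem of \cite{AK}.

\begin{theorem}[Global convergence of GFW]\label{thm:main}
Let Assumption \ref{as:main} hold and let $\{x_k\}_{k\in\NN}$ satisfy \eqref{eq:gfw}. Suppose that $F$ has the KL property at a limit point $\bar x$, as it does when $F$ is a KL function. Then $x_k\to\bar x$ and $\bar x\in\crit F$. Moreover,
\begin{equation}\label{eq:bound}
\min\{\delta,\|x_k-\bar x\|\}\le\Phi(r_k)\qquad\text{whenever } r_k<\eta .
\end{equation}
\end{theorem}

\begin{proof}
From the first index with $r_k<\eta$ onward, put
\[
\rho_k=\min\{\delta,\|x_k-\bar x\|\},\qquad V_k=\Phi(r_k)-\rho_k .
\]
We claim that $V_{k+1}\le V_k$. This is clear if $\rho_{k+1}\ge\rho_k$, because $\Phi(r_{k+1})\le\Phi(r_k)$. If $\rho_{k+1}<\rho_k$, then $\|x_{k+1}-\bar x\|<\delta$. Also $x_{k+1}\ne x_k$, so $r_k>0$ by \eqref{eq:basic}. Concavity, Lemma \ref{lem:key}, \eqref{eq:basic} and the triangle inequality give, in turn,
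\begin{equation}\label{eq:step}
\Phi(r_k)-\Phi(r_{k+1})\ \ge\ \Phi'(r_k)\,\alpha e_k^2\ \ge\ e_k\ \ge\ \|x_{k+1}-x_k\|\ \ge\ \rho_k-\rho_{k+1}.
\end{equation}
This proves the claim.

Along a subsequence with $x_k\to\bar x$ we have $V_k\to0$. Since $V_k$ is nonincreasing, every $V_k$ is nonnegative, which is \eqref{eq:bound}. As $\Phi(r_k)\to0$, it follows that $x_k\to\bar x$. The point $\bar x$ is critical by Lemma \ref{lem:basic}.
\end{proof}

The proof never has to stop the iterates from leaving the KL neighborhood. A step can reduce the truncated distance only if it ends inside the neighborhood, and the end of the step is exactly where \eqref{eq:basic} supplies a subgradient.

Two refinements follow at once. By linearity, \eqref{eq:stationary} holds for all $z\in\conv(\setX)$, so $\bar x$ is also critical for the problem over $\conv(\setX)$. This is the sharper conclusion $\bar x\in\crit^*F$ noted in \cite{AK}. Also, $\|x_{k+1}-\bar x\|<\delta$ for all large $k$, so \eqref{eq:step} holds for every late nonzero step. Summing gives $\sum_k\|x_{k+1}-x_k\|<\infty$.

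The rates of \cite[Theorem 3.3]{AK} come from squaring the inequality of Lemma \ref{lem:key}.

\begin{theorem}[Convergence rate of GFW]\label{thm:rate}
In the setting of Theorem \ref{thm:main}, let $\varphi(s)=cs^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$.
\begin{enumerate}
\item If $\theta=0$, then $x_k=\bar x$ for all large $k$.
\item If $0<\theta\le1/2$, there are $\omega>0$ and $\tau\in(0,1)$ with $\|x_k-\bar x\|\le\omega\tau^k$ for all $k$.
\item If $1/2<\theta<1$, there is $\omega>0$ with $\|x_k-\bar x\|\le\omega k^{-\frac{1-\theta}{2\theta-1}}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m$ be the first index with $r_m<\min\{1,\eta\}$ and $\Phi(r_m)<\delta$. By \eqref{eq:bound}, $\|x_k-\bar x\|\le\Phi(r_k)<\delta$ for all $k\ge m$. Put
\[
\beta=\max\{\theta,\tfrac12\},\qquad K=Lc+\sqrt{2\alpha},\qquad a=\frac{\alpha}{K^2}<\frac12,\qquad b=\frac{K}{\alpha(1-\beta)} .
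\]
Since $(1-\theta)2^\theta\le1$, we have $\alpha\Phi'(s)\le Ks^{-\beta}$ for $0<s<\min\{1,\eta\}$. Integrating gives $\Phi(s)\le bs^{1-\beta}$ there. Together with Lemma \ref{lem:key}, this shows that for $k\ge m$,
\begin{equation}\label{eq:rec}
r_k-r_{k+1}=\alpha e_k^2\ge a\,r_k^{2\beta},\qquad \|x_k-\bar x\|\le b\,r_k^{1-\beta}.
\end{equation}
Both inequalities also hold when $r_k=0$.

If $\theta=0$, then \eqref{eq:kl} and \eqref{eq:basic} give $cLe_k\ge1$ whenever $k\ge m$ and $r_{k+1}>0$. Since $e_k\to0$, eventually $r_k=0$, and then $x_k=\bar x$ by \eqref{eq:rec}.

If $0<\theta\le1/2$, then \eqref{eq:rec} gives $r_{k+1}\le(1-a)r_k$, so
\begin{equation}\label{eq:linear}
\|x_k-\bar x\|\le b\,(1-a)^{(k-m)/2}\qquad(k\ge m).
\end{equation}

If $\theta>1/2$, put $p=2\theta-1$. For $k\ge m$ with $r_{k+1}>0$, convexity of $s\mapsto s^{-p}$ and \eqref{eq:rec} give
\[
r_{k+1}^{-p}-r_k^{-p}\ge p\,r_k^{-2\theta}(r_k-r_{k+1})\ge pa .
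\]
So for $k>m$, either $r_k=0$ or $r_k^{-p}\ge pa(k-m)$. In both cases
\begin{equation}\label{eq:sublinear}
\|x_k-\bar x\|\le b\,\bigl(pa(k-m)\bigr)^{-\frac{1-\theta}{2\theta-1}}\qquad(k>m).
\end{equation}

Statements 2 and 3 follow from \eqref{eq:linear} and \eqref{eq:sublinear}. Take $\tau=\sqrt{1-a}$, use $k-m\ge k/2$ for $k\ge2m$, and enlarge $\omega$ to cover the finitely many earlier indices.
\end{proof}

\section{Applications}\label{sec:app}

The proofs use only that $g$ is differentiable near $\setX$ and that \eqref{eq:convex} and \eqref{eq:smooth} hold for $x,y\in\setX$. To verify the KL hypothesis in examples, one can use \cite[Theorem 3.1]{BDL}: a subanalytic function that has closed domain and is continuous on it satisfies \eqref{eq:kl} at each critical point, with $\varphi(s)=cs^{1-\theta}$ for some $c>0$ and $\theta\in[0,1)$. This applies to $F$ when $\setX$ is compact and semialgebraic and $g$ is analytic near $\setX$. Theorems \ref{thm:main} and \ref{thm:rate} therefore cover the three models of \cite{AK}.

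\begin{itemize}
\item In the split reweighted $\ell_1$ model, $g(x)=-\sum_i\log(\epsilon+x_i)$ with $\epsilon>0$, restricted to a compact semialgebraic set $\setX\subseteq[0,M]^n$. One can take $\alpha=\frac12(\epsilon+M)^{-2}$ and $L=\epsilon^{-2}$.
\item In the shifted sparse PCA and Max-Cut models, $g(x)=x^TQx$ with $Q\succ0$, and $\setX$ is a set of sparse unit vectors or a product of spheres. One can take $\alpha=\lambda_{\min}(Q)$ and $L=2\lambda_{\max}(Q)$.
\end{itemize}

\section{Conclusion}

The convergence theorem of Akta\c{s} and Kroer follows from the monotonicity of one scalar sequence, and their rates follow from the same one-step estimate. The constants in \eqref{eq:linear} and \eqref{eq:sublinear} are explicit in $\alpha$, $L$, $c$ and $\theta$. These bounds take effect as soon as the objective gap falls below a threshold set by $\alpha$, $L$ and the KL data at the limit. The argument does not estimate those data, or the number of iterations needed to reach the threshold.

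\end{document}
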